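\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,latexsym}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{{\bf Proof:}}{~$\dashv$\par}
\def\N{\mathbb{N}}
\def\LIK{\mathbf{LIK}}
\def\IPL{\mathbf{IPL}}
\def\Fo{\mathbf{Fo}}
\def\At{\mathbf{At}}
\def\card{\mathtt{Card}}
\def\tr{\mathtt{tr}}
\def\last{\mathtt{last}}
\begin{document}
\title{A short proof of the decidability of\\ intuitionistic modal logic $\LIK4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof that $\LIK4$ has the finite frame property and is decidable.
A finite countermodel, of explicitly bounded size, is defined in one step from an arbitrary countermodel.
\end{abstract}

Decidability. Finite frame property. Traces of chains.

\section{Introduction}

This note gives a short proof of the theorem of Balbiani, Gencer and Tinchev~\cite{BGT} that intuitionistic modal logic $\LIK4$ has the finite frame property and is decidable.

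Given a countermodel, we assign to each world one of finitely many types.
The trace of an increasing chain of worlds lists the type of its first term and the types of the terms at which a new subformula becomes true.
The traces, ordered by prefix, are the worlds of a finite countermodel.
No defect has to be repaired, no loop has to be detected and no intermediate model has to be built.
The closest earlier arguments are those of Balbiani, Di\'eguez and Fern\'andez-Duque~\cite{BDF} for the reflexive case, from which we borrow several ingredients, and of Fern\'andez-Duque, McLean and Zenger~\cite{FMZ} for a richer language.
We compare them with ours once the construction has been given.

Sections~\ref{s:notations}--\ref{s:axiomatization} fix the notations and recall the syntax, the semantics and the axioms of $\LIK4$.
Section~\ref{s:canonical} is about its canonical model.
This material is known, and its proofs are included so that the prime filter theorem is the only result taken from elsewhere.
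The new proof occupies Section~\ref{s:traces}, where types and traces are defined, and Section~\ref{s:ffp}, where the finite model is checked.

\section{Some notations}\label{s:notations}

We write $\card(X)$ for the number of elements of a finite set $X$ and $S^{+}$ for the transitive closure of a binary relation $S$.

Sequences are finite and nonempty.
The last term of a sequence $c$ is $\last(c)$, and $c\sqsubseteq d$ means that $c$ is a prefix of $d$, possibly equal to $d$.

For $n,k\in\N$, put $h(n,0)=0$, $h(n,k+1)=2^{n+h(n,k)}$ and
$$b(n)=(h(n,n+1)+1)^{n+1}.$$

\section{Syntax}\label{s:syntax}

The set $\Fo$ of {\em formulas} is generated from a countably infinite set $\At$ of {\em atoms} $p,q,\ldots$ by
$$A::=p\mid\top\mid\bot\mid(A\wedge A)\mid(A\vee A)\mid(A\rightarrow A)\mid\square A\mid\lozenge A,$$
and $\neg A$ abbreviates $A\rightarrow\bot$.
The finite set of all subformulas of $A$, including $A$, is denoted $\Sigma_{A}$.

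A {\em conjunction from} a set $\Gamma$ of formulas is a conjunction of one or more members of $\Gamma$, and similarly for disjunctions.

\section{Relational semantics}\label{s:semantics}

An {\em $\LIK4$-frame} $(W,\leq,R)$ consists of a nonempty set $W$ of {\em worlds}, a preorder $\leq$ on $W$ and a transitive relation $R$ on $W$ satisfying
\begin{itemize}
\item {\em downward confluence:} if $s\leq t$ and $tRv$ then $sRu$ for some $u\leq v$,
\item {\em forward confluence:} if $s\leq t$ and $sRu$ then $tRv$ for some $v\geq u$.
\end{itemize}
In this note, a {\em model} $(W,\leq,R,V)$ is an $\LIK4$-frame together with a function $V$ sending each atom to an upward closed subset of $(W,\leq)$.
Satisfaction treats $\top$, $\bot$, $\wedge$ and $\vee$ classically at each world, and
\begin{itemize}
\item $s\models p$ iff $s\in V(p)$,
\item $s\models A\rightarrow B$ iff every $t\geq s$ satisfying $A$ satisfies $B$,
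\item $s\models\square A$ iff every $t$ with $sRt$ satisfies $A$,
\item $s\models\lozenge A$ iff some $t$ with $sRt$ satisfies $A$.
\end{itemize}
A formula is {\em valid} in an $\LIK4$-frame if it is satisfied at every world of every model on that frame.

These clauses for $\square$ and $\lozenge$ go back to Bo\v{z}i\'c and Do\v{s}en~\cite{BD}.
The logics they determine under the two confluence conditions have been studied by Balbiani, Gao, Gencer and Olivetti~\cite{BGGO}.
The logics $\mathbf{IK4}$ and $\mathbf{IS4}$, whose decidability is the subject of~\cite{FD,GKMS,Piazza}, are determined by other frames and another clause for $\square$.

\begin{lemma}[Heredity]\label{l:heredity}
In every model, $s\models A$ and $s\leq t$ imply $t\models A$.
\end{lemma}
\begin{proof}
Use induction on $A$, with downward confluence for $\square$ and forward confluence for $\lozenge$.
\end{proof}

\section{Axiomatization}\label{s:axiomatization}

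Following~\cite{BGT}, $\LIK4$ is the set of formulas derivable from the axioms of Intuitionistic Propositional Logic ($\IPL$) and the axioms
$$
\begin{array}{llll}
(\mathbf{C}\square)&\square p\wedge\square q\rightarrow\square(p\wedge q)&
(\mathbf{C}\lozenge)&\lozenge(p\vee q)\rightarrow\lozenge p\vee\lozenge q\\
(\mathbf{N}\square)&\square\top&
(\mathbf{N}\lozenge)&\neg\lozenge\bot\\
(4\square)&\square p\rightarrow\square\square p&
(4\lozenge)&\lozenge\lozenge p\rightarrow\lozenge p\\
(\mathbf{Ad})&\square(p\vee q)\rightarrow\lozenge p\vee\square q&
(\mathbf{Af})&\lozenge(p\rightarrow q)\rightarrow(\square p\rightarrow\lozenge q)
\end{array}
$$
by uniform substitution, modus ponens and the rules
$$(\mathbf{R}\square)\ \frac{A\rightarrow B}{\square A\rightarrow\square B}\qquad\qquad(\mathbf{R}\lozenge)\ \frac{A\rightarrow B}{\lozenge A\rightarrow\lozenge B}.$$

\begin{lemma}[Soundness]\label{l:soundness}
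Every member of $\LIK4$ is valid in every $\LIK4$-frame.
\end{lemma}
\begin{proof}
By Lemma~\ref{l:heredity}, the axioms of $\IPL$ are valid and substitution preserves validity.
For $(\mathbf{Af})$, let $s\models\lozenge(p\rightarrow q)$, $s\leq t$ and $t\models\square p$.
By Lemma~\ref{l:heredity}, some $R$-successor of $t$ satisfies $p\rightarrow q$.
It also satisfies $p$, so $t\models\lozenge q$.
The other modal axioms and the rules are checked world by world, as in classical transitive frames.
\end{proof}

\section{Canonical model}\label{s:canonical}

A {\em prime theory} is a set of formulas that includes $\LIK4$, is closed under modus ponens, omits $\bot$, and contains $A$ or $B$ whenever it contains $A\vee B$.

\begin{lemma}[Lindenbaum Lemma]\label{l:lindenbaum}
Let $\Gamma,\Delta$ be nonempty sets of formulas.
Suppose $C\rightarrow D\notin\LIK4$ for every conjunction $C$ from $\Gamma$ and every disjunction $D$ from $\Delta$.
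Then some prime theory includes $\Gamma$ and is disjoint from $\Delta$.
\end{lemma}
\begin{proof}
In a distributive lattice, a filter disjoint from an ideal extends to a prime filter disjoint from that ideal~\cite[Chapter~10]{DP}.
Apply this to the filter generated by $\Gamma$ and the ideal generated by $\Delta$ in the lattice of formulas modulo provable equivalence.
\end{proof}

Let $W_{c}$ be the set of prime theories\footnote{It is nonempty by Lemmas~\ref{l:soundness} and~\ref{l:lindenbaum}, with $\Gamma=\{\top\}$ and $\Delta=\{\bot\}$.} and $V_{c}(p)=\{s\in W_{c}:p\in s\}$.
For $s,t\in W_{c}$, put
$$F_{s}=\{B:\square B\in s\},\qquad I_{s}=\{D:\lozenge D\notin s\},$$
and let $sR_{c}t$ mean that $F_{s}\subseteq t$ and $I_{s}\cap t=\emptyset$.

The structure $(W_{c},\subseteq,R_{c},V_{c})$ is the canonical model of~\cite{BGGO,BGT}.
The argument for the next lemma is familiar from Dunn's positive modal logic~\cite{Dunn}.

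\begin{lemma}\label{l:existence}
Let $s\in W_{c}$ and let $\Gamma$ be a nonempty set of formulas.
\begin{enumerate}
\item If $\lozenge C\in s$ for every conjunction $C$ from $\Gamma$, there is $t\in W_{c}$ with $sR_{c}t$ and $\Gamma\subseteq t$.
\item If $\square C\notin s$ for every disjunction $C$ from $\Gamma$, there is $t\in W_{c}$ with $sR_{c}t$ and $\Gamma\cap t=\emptyset$.
\end{enumerate}
\end{lemma}
\begin{proof}
By $(\mathbf{N}\square)$ and $(\mathbf{C}\square)$, $F_{s}$ contains $\top$ and is closed under $\wedge$.
By $(\mathbf{N}\lozenge)$, $(\mathbf{C}\lozenge)$ and primeness, $I_{s}$ contains $\bot$ and is closed under $\vee$.

(1) If there is no such $t$, Lemma~\ref{l:lindenbaum} applied to $F_{s}\cup\Gamma$ and $I_{s}$ gives $B\in F_{s}$, $D\in I_{s}$ and a conjunction $C$ from $\Gamma$ with $C\rightarrow(B\rightarrow D)\in\LIK4$.
By $(\mathbf{R}\lozenge)$ and $(\mathbf{Af})$, $\lozenge C\rightarrow(\square B\rightarrow\lozenge D)\in\LIK4$.
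Hence $\lozenge D\in s$, contrary to $D\in I_{s}$.

(2) If there is no such $t$, Lemma~\ref{l:lindenbaum} applied to $F_{s}$ and $I_{s}\cup\Gamma$ gives $B\in F_{s}$, $D\in I_{s}$ and a disjunction $C$ from $\Gamma$ with $B\rightarrow D\vee C\in\LIK4$.
By $(\mathbf{R}\square)$ and $(\mathbf{Ad})$, $\square B\rightarrow\lozenge D\vee\square C\in\LIK4$.
Hence $\lozenge D\in s$ or $\square C\in s$, and both are excluded.
\end{proof}

\begin{lemma}[Canonical Model Lemma]\label{l:canonical}
$(W_{c},\subseteq,R_{c},V_{c})$ is a model, and each of its worlds satisfies exactly the formulas it contains.
\end{lemma}
\begin{proof}
Axioms $(4\square)$ and $(4\lozenge)$ make $R_{c}$ transitive.
Let $s\subseteq t$.
If $sR_{c}u$ then $\lozenge C\in s\subseteq t$ for all $C\in u$, so Lemma~\ref{l:existence}(1) for $t$ and $\Gamma=u$ gives forward confluence.
If $tR_{c}v$ then $\square C\notin s$ for all $C\notin v$, so Lemma~\ref{l:existence}(2) for $s$ and $\Gamma=\Fo\setminus v$ gives downward confluence.

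The second claim is proved by induction on formulas.
The world required when $B\rightarrow C\notin s$ is given by Lemma~\ref{l:lindenbaum} for $s\cup\{B\}$ and $\{C\}$.
The worlds required when $\lozenge B\in s$ and when $\square B\notin s$ are given by Lemma~\ref{l:existence} for $\Gamma=\{B\}$.
The other steps follow from the definitions.
\end{proof}

\section{Types and traces}\label{s:traces}

Until the end of the proof of Lemma~\ref{l:truth}, fix a formula $A$ and a model $(W,\leq,R,V)$, and put $n=\card(\Sigma_{A})$.

The {\em label} of a world $s$ is $\lambda(s)=\{B\in\Sigma_{A}:s\models B\}$.
Write $s\prec t$ if $s\leq t$ and $\lambda(s)\neq\lambda(t)$.
By Lemma~\ref{l:heredity}, $s\prec t$ implies $\lambda(s)\subsetneq\lambda(t)$.
So the {\em type} of $s$ can be defined, by recursion on $\card(\Sigma_{A}\setminus\lambda(s))$, as
$$\tau(s)=\bigl(\lambda(s),\{\tau(t):s\prec t\}\bigr).$$

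A {\em chain} is a sequence $c=(s_{0},\ldots,s_{k})$ of worlds with $s_{0}\leq\cdots\leq s_{k}$.
It is {\em strict} if $s_{0}\prec\cdots\prec s_{k}$.
The {\em trace} $\tr(c)$ of a chain $c$ is the sequence obtained by keeping, for each label occurring in $c$, only the first term with that label, and replacing the kept terms by their types.\footnote{For example, if $\lambda(s_{0})=\lambda(s_{1})\neq\lambda(s_{2})=\lambda(s_{3})$, the trace of the chain $(s_{0},s_{1},s_{2},s_{3})$ is $(\tau(s_{0}),\tau(s_{2}))$.}
The {\em label} $\lambda(x)$ of a trace $x$ is the first component of its last term.

The kept terms form a strict chain, and all terms of a strict chain are kept.
Hence every trace is the trace of a strict chain.
It is also immediate that for all chains $c,d$,
\begin{equation}
\lambda(\tr(c))=\lambda(\last(c)),\qquad\text{and}\qquad c\sqsubseteq d\ \text{ implies }\ \tr(c)\sqsubseteq\tr(d).\tag{$*$}
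\end{equation}

The idea of bounding the depth of a model by allowing only those $\leq$-steps that change the label is taken from~\cite{BDF}.
Types encode the bisimulation classes of $(W,\prec,\lambda)$, and the count below is the usual one for structures of bounded depth.
Related counts of labelled trees appear in~\cite{BGT} and in the work of Ilin, de Jongh and Yang~\cite{IJY}.

\begin{lemma}\label{l:finite}
There are at most $b(n)$ traces.
\end{lemma}
\begin{proof}
Let $T_{k}$ be the set of types of the worlds $s$ with $\card(\Sigma_{A}\setminus\lambda(s))<k$.
Then $T_{0}$ is empty, and each member of $T_{k+1}$ consists of a subset of $\Sigma_{A}$ and a subset of $T_{k}$.
Thus $\card(T_{k})\leq h(n,k)$.
A trace is a sequence of at most $n+1$ members of $T_{n+1}$.
\end{proof}

\begin{lemma}\label{l:realization}
Let $c$ be a strict chain and $x$ a trace.
If $\tr(c)\sqsubseteq x$ then $x=\tr(c')$ for some strict chain $c'\sqsupseteq c$.
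\end{lemma}
\begin{proof}
Write $c=(s_{0},\ldots,s_{k})$ and $x=(\tau(t_{0}),\ldots,\tau(t_{m}))$ with $t_{0}\prec\cdots\prec t_{m}$.
Then $k\leq m$ and $\tau(s_{k})=\tau(t_{k})$.
If $k<m$, the second component of this type contains $\tau(t_{k+1})$, so there is $s_{k+1}\succ s_{k}$ with $\tau(s_{k+1})=\tau(t_{k+1})$.
Repeat until $s_{m}$ is reached.
\end{proof}

For chains $c=(s_{0},\ldots,s_{k})$ and $d=(t_{0},\ldots,t_{k})$ of the same length, write $cRd$ if $s_{i}Rt_{i}$ for all $i\leq k$.

\begin{lemma}\label{l:lifting}
Let $c$ be a chain.
\begin{enumerate}
\item If $c',d$ are chains with $c\sqsubseteq c'$ and $cRd$ then $c'Rd'$ for some chain $d'\sqsupseteq d$.
\item If $\last(c)Rt$ then $cRd$ for some chain $d$ with $\last(d)=t$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), extend $d$ one term at a time by forward confluence.
For (2), start from $t$ and choose the terms of $d$ from last to first by downward confluence.
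\end{proof}

\section{Finite frame property}\label{s:ffp}

Define a relation between traces by
$${\triangleright}=\{(\tr(c),\tr(d)):c\text{ is a strict chain, }d\text{ is a chain and }cRd\}.$$
The asymmetry is the point of the construction.
We require $c$ to be strict so that Lemma~\ref{l:realization} applies to it.
We allow $d$ to be any chain because Lemma~\ref{l:lifting} gives no control over labels.

The {\em model of traces} is $(W',\sqsubseteq,\triangleright^{+},V')$, where $W'$ is the set of all traces and $V'(p)=\{x\in W':p\in\lambda(x)\}$.

Here is how this model relates to earlier ones.
Balbiani, Gencer and Tinchev~\cite{BGT} select worlds from the canonical model by repairing five kinds of defects, and close a loop by means of an embedding of labelled trees.

Fern\'andez-Duque, McLean and Zenger~\cite{FMZ} prove the finite frame property over these frames for the language with co-implication (see also~\cite[Theorem~6.63]{Zenger}).
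Given completeness, their theorem also implies that $\LIK4$ is decidable.
Their proof assembles a labelled model from finite structures tied to a countermodel by simulations.
Ours needs none of this apparatus, and does not cover co-implication.

For $\mathbf{S4I}$, the logic of the $\LIK4$-frames in which $R$ is reflexive, the proofs in~\cite{BDF,BDFM} have two stages.
They turn the canonical model into a forest-like model of bounded depth, and then take a bisimulation quotient.
Confluence and truth must be shown to survive each stage.
We owe to these papers the use of a forest of strict chains and the observation that transitive closure preserves confluence.
The simplification is to compute the types first, in the given model, and to form the forest out of them.
It is then finite from the outset, so that confluence and truth are checked only once, in the next two lemmas.\footnote{If $R$ is reflexive then $cRc$ for every chain $c$, so $\triangleright$ is reflexive. The same two lemmas therefore give finite countermodels for $\mathbf{S4I}$.}

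\begin{lemma}\label{l:frame}
$(W',\sqsubseteq,\triangleright^{+},V')$ is a model.
\end{lemma}
\begin{proof}
The set $W'$ is nonempty, $\sqsubseteq$ is a partial order and $\triangleright^{+}$ is transitive.
Labels increase along chains, so $x\sqsubseteq y$ implies $\lambda(x)\subseteq\lambda(y)$, and each $V'(p)$ is upward closed.

It suffices to prove the two confluence conditions for $\triangleright$, since they can then be applied step by step along a $\triangleright$-path.
So let $x=\tr(c)$ and $y=\tr(d)$, with $c$ strict and $cRd$, and let $x'\in W'$.

Suppose $x'\sqsubseteq x$.
Let $c'$ and $d'$ be the prefixes of $c$ and $d$ with the same length as $x'$.
Then $c'$ is strict, $\tr(c')=x'$ and $c'Rd'$.
Hence $x'\triangleright\tr(d')$, and $\tr(d')\sqsubseteq y$ by~$(*)$.
This is downward confluence.

Suppose $x\sqsubseteq x'$.
By Lemma~\ref{l:realization}, $x'=\tr(c')$ for a strict chain $c'\sqsupseteq c$.
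By Lemma~\ref{l:lifting}(1), $c'Rd'$ for a chain $d'\sqsupseteq d$.
Hence $x'\triangleright\tr(d')$, and $y\sqsubseteq\tr(d')$ by~$(*)$.
This is forward confluence.
\end{proof}

\begin{lemma}[Truth Lemma for Traces]\label{l:truth}
Let $B\in\Sigma_{A}$ and $x\in W'$.
In the model of traces, $x\models B$ iff $B\in\lambda(x)$.
\end{lemma}
\begin{proof}
We use induction on $B$, for all $x$ at once.
Write $x=\tr(c)$ with $c$ strict and put $s=\last(c)$, so that $\lambda(x)=\lambda(s)$.
From~$(*)$ we get three facts.
\begin{itemize}
\item[(a)] If $s\leq t$, there is $y\in W'$ with $x\sqsubseteq y$ and $\lambda(y)=\lambda(t)$: take the trace of $c$ followed by $t$.
\item[(b)] If $sRt$, there is $y\in W'$ with $x\triangleright y$ and $\lambda(y)=\lambda(t)$: take the trace of the chain given by Lemma~\ref{l:lifting}(2).
\item[(c)] If $y\triangleright z$, there are $u,v\in W$ with $uRv$, $\lambda(u)=\lambda(y)$ and $\lambda(v)=\lambda(z)$: take the last terms of two chains witnessing $y\triangleright z$.
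\end{itemize}
The cases of atoms, $\top$, $\bot$, $\wedge$ and $\vee$ are immediate.

{\bf Case $B=C\rightarrow D$:}
Suppose $B\in\lambda(x)$, $x\sqsubseteq y$ and $y\models C$.
Then $\lambda(y)$ contains $B$ and, by induction hypothesis, $C$.
Being the label of a world of $W$, it contains $D$, so $y\models D$.
Conversely, if $B\notin\lambda(x)$, some $t\geq s$ satisfies $C$ but not $D$.
By~(a) and the induction hypothesis, $x\not\models B$.

{\bf Case $B=\square C$:}
By~(c) and the transitivity of $R$, if $y\triangleright z$ and $\square C\in\lambda(y)$ then both $\square C$ and $C$ are in $\lambda(z)$.
So if $B\in\lambda(x)$ then $C\in\lambda(z)$ whenever $x\triangleright^{+}z$, and $x\models B$ by induction hypothesis.
Conversely, if $B\notin\lambda(x)$, some $t$ with $sRt$ does not satisfy $C$.
By~(b) and the induction hypothesis, $x\not\models B$.

{\bf Case $B=\lozenge C$:}
By~(c) and the transitivity of $R$, if $y\triangleright z$ and $\lozenge C\notin\lambda(y)$ then neither $\lozenge C$ nor $C$ is in $\lambda(z)$.
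So if $B\notin\lambda(x)$ then $C\notin\lambda(z)$ whenever $x\triangleright^{+}z$, and $x\not\models B$ by induction hypothesis.
Conversely, if $B\in\lambda(x)$, some $t$ with $sRt$ satisfies $C$.
By~(b) and the induction hypothesis, $x\models B$.
\end{proof}

The two propositions of~\cite{BGT} now follow, the first one with a bound added.

\begin{proposition}[Completeness and Finite Frame Property]\label{p:ffp}
Let $A$ be a formula.
Each of these statements implies the others:
\begin{enumerate}
\item $A\in\LIK4$,
\item $A$ is valid in every $\LIK4$-frame,
\item $A$ is valid in every finite $\LIK4$-frame,
\item $A$ is valid in every $\LIK4$-frame with at most $b(\card(\Sigma_{A}))$ worlds.
\end{enumerate}
\end{proposition}
\begin{proof}
Lemma~\ref{l:soundness} gives $(1)\Rightarrow(2)$, and $(2)\Rightarrow(3)\Rightarrow(4)$ is trivial.
For $(4)\Rightarrow(1)$, suppose $A\notin\LIK4$.
By Lemma~\ref{l:lindenbaum} for $\{\top\}$ and $\{A\}$ and by Lemma~\ref{l:canonical}, $A$ fails at some world $s$ of the canonical model.
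Form the model of traces of the canonical model and $A$.
By Lemmas~\ref{l:finite} and~\ref{l:frame}, it is based on an $\LIK4$-frame with at most $b(\card(\Sigma_{A}))$ worlds.
By Lemma~\ref{l:truth}, $A$ fails at the one-term trace $(\tau(s))$.
\end{proof}

\begin{proposition}[Decidability]
There is an algorithm that determines whether a given formula belongs to $\LIK4$.
\end{proposition}
\begin{proof}
Given $A$, compute $b(\card(\Sigma_{A}))$.
Up to isomorphism, there are finitely many $\LIK4$-frames with at most that many worlds, each with finitely many valuations of the atoms of $A$.
List them and evaluate $A$ at every world.
By Proposition~\ref{p:ffp}, $A\in\LIK4$ exactly when no failure is found.
\end{proof}

\end{document}
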